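# Uniformly Mixing Markov Bases for the Conditional Test of Common Diagonal Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tables of agreement often contain very large counts next to very small ones. For the common diagonal effect model, Hara, Takemura and Yoshida showed that moves of degree at most four connect every fiber. We ask which moves are needed if the Markov chain is also to have a relaxation time bounded independently of the data. The answer is degree six. For tables of every size the moves of degree at most six suffice, and once there are three categories one new type of move of degree six is necessary. With the known basis the relaxation time can grow linearly in the sample size. The proof rests on a necessary and sufficient condition, valid for every log-linear model, for a Markov basis to have a spectral gap bounded away from zero over all fibers under the hypergeometric distribution.

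## 1 Introduction

In this paper we study the speed of the Markov chain Monte Carlo test of the common diagonal effect model (CDEM). This model adds to the independence model one parameter shared by the diagonal cells. Following Diaconis and Sturmfels (1998), the conditional test is performed by a random walk on the tables with the observed sufficient statistic. Hara, Takemura and Yoshida (2009) found a Markov basis for this walk, with six types of moves of degree at most four. Ogawa and Takemura (2012) treated block effects. Bocci et al. (2010) and Kohl et al. (2016) studied the geometry and the semigroup of the model.

A Markov basis guarantees a path between any two tables, but every such path may pass through tables of very small probability. We show that this happens for CDEM when the counts have different orders of magnitude. We call a basis *uniformly mixing* if its spectral gap is bounded below by a positive constant that does not depend on the data, and we ask which moves such a basis has to contain.

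Earlier work on the mixing of general Markov bases mainly concerns the uniform distribution. Windisch (2016) proved that walks with unit steps slow down under dilation of the fiber, whichever finite basis is used. Engström (2015) obtained expanders by modifying the walk. The closest work to ours is Stanley and Windisch (2018), on the heat-bath chain, which may add any multiple of a move in one step. They showed that its diameter is bounded for every Markov basis, and gave sufficient conditions for expansion when the target distribution is uniform. Conditional tests, however, use the hypergeometric distribution. To our knowledge, no earlier result characterizes the bases that mix uniformly under this distribution, or bounds the spectral gap on all fibers of CDEM.

Theorem 1 gives such a characterization for an arbitrary configuration. Theorem 2 uses it to show that the required degree for CDEM is exactly six. For $3\times3$ tables we also find the unique minimal uniformly mixing basis.

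Section 2 describes the model and the chain, and Section 3 collects some preliminary facts. The characterization is proved in Section 4 and applied to CDEM in Section 5. Section 6 exhibits fibers on which the known basis is slow. Section 7 contains some remarks.

## 2 The common diagonal effect model and the heat-bath chain

Consider $R\times C$ tables with $\min(R,C)\ge3$. Under CDEM the cell probabilities satisfy
$$\log p_{ij}=\mu+\alpha_i+\beta_j+\gamma\delta_{ij}.$$
The sufficient statistic $t=Ax$ lists the row sums, the column sums and the diagonal sum of the table $x$.

More generally, let $A$ be any nonnegative integer matrix whose row space contains $\mathbf 1=(1,\dots,1)$, with columns indexed by cells $e$. The conditional distribution on the fiber $\mathcal F_t=\{x\ge0 \text{ integer}: Ax=t\}$ is
$$\pi(x)\propto 1\Big/\prod_e x_e!.$$
The sample size is $n=\sum_e x_e$. A *move* is an integer array $z$ with $Az=0$, and its *degree* is $\|z\|_1/2$.

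Let $\mathcal B=-\mathcal B$ be a finite nonempty set of nonzero moves. The heat-bath chain (Diaconis and Sturmfels, 1998, Lemma 2.2) chooses $z\in\mathcal B$ uniformly and draws the next table from $\pi$ conditioned on the line $x+\mathbb Zz$. Its transition matrix is $P=|\mathcal B|^{-1}\sum_zP_z$, where each $P_z$ is an orthogonal projection in $L^2(\pi)$. For $|\mathcal F_t|\ge2$, let $\operatorname{gap}(t)$ be one minus the second largest eigenvalue of $P$.

**Definition.** $\mathcal B$ is *uniformly mixing* if $\inf_t\operatorname{gap}(t)>0$.

If the infimum is $c>0$, then the estimate of a $p$-value $p$ from $T$ stationary steps has variance at most $2p(1-p)/(cT)$, whatever the data.

We recall the basis of Hara et al. (2009). Write $(i,j)$ for the table with a single observation in that cell. Different symbols below denote different indices, except that $j=j'$ gives Types III and V. Negatives and transposes are included.

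- Type I: $(i,j)+(i',j')-(i,j')-(i',j)$.
- Type II: $(i,j)+(j,k)+(k,i)-(j,i)-(k,j)-(i,k)$.
- Types III and IV: $(i,i)+(i',j)+(j',i')-(i',i')-(i,j)-(j',i)$.
- Types V and VI: $(i,i)+(i,i')+(i',j)+(i',j')-(i',i)-(i',i')-(i,j)-(i,j')$.

## 3 Preliminaries

Write $g\sqsubseteq z$ if each $g_e$ lies between $0$ and $z_e$. We then say that $g$ is *conformal* to $z$. The Graver basis $\mathcal G$ is the finite set of $\sqsubseteq$-minimal nonzero moves. Every move is a sum of elements of $\mathcal G$ conformal to it (Sturmfels, 1996).

On a given fiber put
$$U(x)=\log\frac{\max\pi}{\pi(x)},\qquad \Delta_z(x)=U(x)-\min_{j\in\mathbb Z}U(x+jz),$$
with $U=\infty$ outside the fiber. Up to a constant, $U(x)=\sum_e\log x_e!$. Hence $U$ is convex along lines.

**Lemma 1.** (a) If $x,y$ lie in one fiber and $y-x=\sum_ih_i$ with moves $h_i\sqsubseteq y-x$, then
$$U(y)-U(x)\ge\sum_i\{U(x+h_i)-U(x)\}.$$
In particular $U(x)\le\sum_{g\in\mathcal G}\Delta_g(x)$.

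(b) If $0<\lambda\le1/2$ and $V=e^{\lambda U}$, then $P_zV(x)\le4^\lambda e^{-\lambda\Delta_z(x)}V(x)$.

*Proof.* The first inequality holds cell by cell, by convexity of $\log m!$. This argument is familiar from convex integer programming (Murota et al., 2004). The second inequality follows by taking $y$ to be a mode.

For (b), let $(p_j)$ be the distribution on the line, indexed so that $p_0$ is largest. By log-concavity,
$$\sqrt{p_0p_j}\le\tfrac12(p_{\lfloor j/2\rfloor}+p_{\lceil j/2\rceil}).$$
Hence $\sum_jp_j(p_0/p_j)^{1/2}\le2$. Jensen's inequality gives $\sum_jp_j(p_0/p_j)^\lambda\le4^\lambda$. ∎

Using an indicator function in the variational formula for the gap gives the standard bound
$$\operatorname{gap}(t)\le\frac{\sum_{u\in\Gamma}\pi(u)P(u,\Gamma^c)}{\pi(\Gamma)\pi(\Gamma^c)},\qquad\emptyset\ne\Gamma\subsetneq\mathcal F_t.\tag{1}$$
We also need the following known result.

**Lemma 2** (Aoki and Takemura, 2005, Section 5). Two nonnegative two-way tables with zero diagonal and the same row and column sums are connected by moves of Types I and II.

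## 4 A characterization of uniformly mixing bases

In this section $A$ is arbitrary. A *weight* is a real vector $v\ge0$, where $v_e$ represents the logarithmic size of the count in cell $e$. The cells in $L=\{e:v_e>0\}$ are called *large*, and so is a move supported in $L$. For an integer vector $t$, the *relaxed fiber* is
$$\mathcal F^v_t=\{x\text{ integer}: Ax=t,\ x_e\ge0\text{ for }e\notin L\}.$$
A move is *applicable* to an element of $\mathcal F_t^v$ if their sum lies in $\mathcal F_t^v$. The *cost* of an array $x$ is $v\cdot x$, and a move of cost zero is *neutral*.

- A *plateau* is a connected component of a relaxed fiber under the neutral moves of $\mathcal B$.
- A *trap* is a plateau to no element of which a move of $\mathcal B$ with negative cost is applicable.
- A trap is *false* if the relaxed fiber has an element outside the trap with equal or smaller cost.

Any plateau consisting of minimizers of the cost is a trap. If there is no false trap, then every trap is the set of all minimizers in its relaxed fiber. Dropping sign constraints in this way goes back to Gomory (1969). The absence of false traps is a version of the test set property of Gröbner bases (Sturmfels, 1996, Chapter 5).

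**Theorem 1.** $\mathcal B$ is uniformly mixing if and only if no weight has a false trap. If a Markov basis has a false trap, then for some $\delta>0$ there are fibers with $n\to\infty$ and $\operatorname{gap}\le n^{-\delta}$.

For $v=0$ the condition says exactly that $\mathcal B$ is a Markov basis.

*Proof of necessity and of the last assertion.* If $\mathcal B$ is not a Markov basis, some gap is zero. So let $\Gamma\subset\mathcal F^v_t$ be a false trap with $v\ne0$.

Let $s\to\infty$. Put $h_e=\lfloor s^{v_e}\rfloor$ on $L$ and $h_e=0$ elsewhere, and identify $\mathcal F_{t+Ah}$ with $\{u\in\mathcal F^v_t:u+h\ge0\}$. Then
$$\pi(u)\propto s^{-v\cdot u}q(u),$$
where $q(u)$ is the probability that independent Poisson variables with means $s^{v_e}$ equal $u+h$.

Call $u$ *typical* if $|u_e|\le s^{v_e}/2$ on $L$ and $u_e\le\log s$ elsewhere. By Poisson tail bounds, the atypical points have total $q$-mass $O(s^{-K})$ for every $K$. A fixed point of $\Gamma$ has $q$-mass at least a fixed power of $1/s$, and the cost is constant on $\Gamma$. Hence the atypical points also have mass $O(s^{-K})$ under $\pi(\cdot\mid\Gamma)$, for every $K$.

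Uniformly for typical $u$ and applicable $g\in\mathcal B\cup\mathcal G$,
$$\pi(u+g)/\pi(u)=s^{-v\cdot g+o(1)}.\tag{2}$$
Choose $\eta>0$ with $|v\cdot g|\ge\eta$ for all non-neutral $g\in\mathcal B\cup\mathcal G$, and let $u\in\Gamma$ be typical. A neutral line of the chain through $u$ stays in $\Gamma$. Any other line of the chain extends from $u$ only in the direction of increasing cost, because $\Gamma$ is a trap. By (2) and log-concavity, the chain leaves $u$ along such a line with probability at most $s^{-\eta+o(1)}$. Therefore
$$\sum_{u\in\Gamma}\pi(u)P(u,\Gamma^c)\le s^{-\eta+o(1)}\pi(\Gamma).\tag{3}$$

Suppose that $\Gamma$ does not consist of minimizers. By conformal decomposition, each $u\in\Gamma$ admits an applicable $g\in\mathcal G$ of negative cost. Then (2) gives $\pi(\Gamma)\to0$. If instead $\Gamma$ consists of minimizers, there is a second plateau of minimizers. It also satisfies (3), and one of the two plateaus has mass at most $1/2$.

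In both cases (1) gives $\operatorname{gap}\le s^{-\eta+o(1)}$, while $n$ has order $s^{\max_ev_e}$. ∎

For sufficiency, assume from now on in this section that there is no false trap. We argue with a sequence of tables $x=x^{(s)}$, in varying fibers, and pass to subsequences freely. All $O$-terms refer to $s\to\infty$.

We may assume that each entry of $x$ is constant or tends to infinity. Let $L$ be the set of cells of the second kind. Put $\xi_e=\log x_e$ on $L$ and $\xi_e=0$ elsewhere. We may also assume that each of the finitely many linear forms
$$\xi_e,\qquad\xi_e-\xi_{e'},\qquad\xi\cdot g\quad(g\in\mathcal B\cup\mathcal G)$$
is bounded, tends to $+\infty$, or tends to $-\infty$.

There is a vector $v$ on which these forms are respectively zero, positive, or negative. Indeed, $\xi$ stays within bounded distance of its orthogonal projection on the common kernel of the bounded forms, so this projection works for any sufficiently large $s$. Thus $v$ is a weight whose large cells are $L$. After translation by $-x$, the relaxed fiber and the plateau of $x$ do not depend on $s$.

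For a large move $z\neq 0$ put $\sigma_z=\min\{\sqrt{x_e}:z_e\ne0\}$.

**Lemma 3.** (a) Let $u$ be a move with $x+u\ge0$, $u_e=O(\sqrt{x_e})$ on $L$, and $u_e=O(1)$ elsewhere. Then $U(x+u)-U(x)=\xi\cdot u+O(1)$.

(b) For a fixed large move $z\ne0$, we have $\Delta_z(x)=O(1)$ if and only if $\xi\cdot z=O(1/\sigma_z)$. In that case $U(x+jz)-U(x)\ge|j|/\sigma_z-O(1)$, uniformly in $j$.

(c) If $g\in\mathcal B\cup\mathcal G$ is not large and $v\cdot g\ge0$, then $U(x+jg)-U(x)\ge j-O(1)$, uniformly in $j\ge0$.

(d) Let $u$ be fixed, with $x+u$ in the plateau of $x$. There are fixed $u'$, $T$ and $\varepsilon>0$ such that $u-u'$ is a sum of large moves of $\mathcal B$, $\xi\cdot u'=O(1)$, and $P^T(x,x+u')\ge\varepsilon$.

*Proof.* For $m\to\infty$ and $k=O(\sqrt m)$ we have
$$\log\frac{(m+k)!}{m!}=k\log m+\frac{k^2}{2m}+o(1).$$
This gives (a). It also gives, for $j=O(\sigma_z)$,
$$U(x+jz)-U(x)=j\,\xi\cdot z+\frac{j^2}2\sum_{e\in L}\frac{z_e^2}{x_e}+o(1),$$
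where the sum has order $\sigma_z^{-2}$. Taking $j=\pm\lfloor\sigma_z\rfloor$ proves the "only if" part of (b). Conversely, let $\xi\cdot z=O(1/\sigma_z)$. The expression is then bounded below for $|j|\le K\sigma_z$, and it exceeds $|j|/\sigma_z$ at the ends of this range if the constant $K$ is large. Convexity gives the rest of (b).

For (c), take a fixed $j\ge0$ with $x+jg\ge0$. Then
$$U(x+jg)-U(x)=j\,\xi\cdot g+\sum_{e\notin L}\log\frac{(x_e+jg_e)!}{x_e!}+o(1),$$
and $\xi\cdot g$ is bounded below. Either the half-line has bounded length or the sum grows faster than linearly in $j$. Convexity again finishes the proof.

For (d), take a neutral path from $x$ to $x+u$ and delete its large moves. This does not affect the cells outside $L$, so for large $s$ the remaining moves form a path of tables. Let it end at $x+u'$. Each of its steps $z$ has probability bounded below, by (a) and by (c) applied to $\pm z$ at the intermediate tables. ∎

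**Lemma 4.** Suppose that $x$ minimizes the cost in its relaxed fiber. Then every fixed large move $g\ne0$ is a sum of large moves $z\in\mathcal B$ with $\sigma_g=O(\sigma_z)$.

*Proof.* Every move that is nonnegative outside $L$ has nonnegative cost. By Farkas' lemma, the row space of $A$ contains a vector $w$ with $w=v$ on $L$ and $w\le0$ elsewhere.

Let $\theta_0=\min\{v_e:g_e\ne0\}$ and $L'=\{e:v_e\ge\theta_0\}$. Choose $\theta\in(0,\theta_0)$ larger than every $v_e$ with $e\notin L'$. Consider the weight $v'=(w-\theta\mathbf 1)^+$, whose large cells are $L'$. Since $w-\theta\mathbf 1$ is in the row space, every move $u$ satisfies
$$v'\cdot u=\sum_{e\notin L'}(\theta-w_e)u_e.$$
The coefficients are positive. So the minimizers in $\mathcal F_0^{v'}$ are exactly the moves supported in $L'$, and they form one plateau. A path in this plateau from $0$ to $g$ expresses $g$ as a sum of moves $z\in\mathcal B$ supported in $L'$. These satisfy $\sigma_g=O(\sigma_z)$ by the choice of $v$. ∎

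Let $Q=(I+P)/2$. The next lemma gives a drift and a minorization.

**Lemma 5.** Along a subsequence the following hold, with fixed $T$ and $\varepsilon>0$.

(a) If $U(x)\to\infty$, there are tables $x'$ and a move $z\in\mathcal B$ such that $Q^T(x,x')\ge\varepsilon$, $U(x')=U(x)+O(1)$ and $\Delta_z(x')\to\infty$.

(b) If $y$ lies in the fiber of $x$ and $U(x),U(y)$ are bounded, then
$$\sum_u\min\{Q^T(x,u),Q^T(y,u)\}\ge\varepsilon.$$

*Proof.* (a) Suppose that the plateau of $x$ is not a trap. Then some $z\in\mathcal B$ of negative cost is applicable to a point $x+u$ of it. The table $x'=x+u'$ of Lemma 3(d) agrees with $x+u$ outside $L$, so $z$ is applicable to $x'$ too. Lemma 3(a) gives the conclusion.

If the plateau is a trap, then $x$ is a minimizer. It suffices to show that $\Delta_z(x)$ is unbounded for some $z\in\mathcal B$, for then we can take $x'=x$. Suppose not. By Lemmas 3(b) and 4, every large $g\in\mathcal G$ has $\xi\cdot g=O(1/\sigma_g)$, so $\Delta_g(x)=O(1)$. For the other $g\in\mathcal G$, each of $\pm g$ is either inapplicable or of nonnegative cost, so $\Delta_g(x)=O(1)$ by Lemma 3(c). Lemma 1(a) now bounds $U(x)$, a contradiction.

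(b) All $\Delta_g(x)$ are bounded by $U(x)$. Hence no $g\in\mathcal G$ of negative cost is applicable, and $x$ is a minimizer. Also $\xi\cdot z=O(1/\sigma_z)$ for every large $z\in\mathcal B\cup\mathcal G$.

Write $y-x=\sum_{g\in\mathcal G}j_gg$ conformally, with $j_g\ge0$. Each difference $U(x+j_gg)-U(x)$ is at least $-U(x)$, so all of them are bounded by Lemma 1(a). By Lemma 3(b), $j_g=O(\sigma_g)$ for large $g$. The other $j_g$ are bounded by Lemma 3(c), and we may take them constant. By Lemma 3(a) they vanish unless $g$ is neutral.

Let $u$ be the sum of the terms $j_gg$ with $g$ not large. Then $x+u$ is a minimizer, so it lies in the plateau of $x$. Let $x'=x+u'$ be as in Lemma 3(d), and let $z_1,\dots,z_d$ be the large moves of $\mathcal B$. Lemma 4 gives
$$y=x'+\sum_{i=1}^dk_iz_i,\qquad k_i\in\mathbb Z,\quad k_i=O(\sigma_{z_i}).$$

Fix a large constant $K$ and consider the tables $x'+\sum_ij_iz_i$ with $|j_i|\le K\sigma_{z_i}$. By Lemma 3(a), $U$ is bounded on them. Their large entries are $1+o(1)$ times those of $x$, so the estimates of Lemma 3(b) hold uniformly at these tables. Hence a step along $z_i$ between two of them has probability at least $c/\sigma_{z_i}$, for a constant $c>0$.

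Use $z_1,\dots,z_d$ in this order, starting from either $x'$ or $y$. For each integer vector with $0\le j_i\le\sigma_{z_i}$ we obtain a trajectory to $y+\sum_ij_iz_i$ of probability at least $\prod_i(c/\sigma_{z_i})$. Distinct vectors give distinct trajectories. The two $d$-step distributions therefore overlap in mass at least $c^d$. Finally, under $Q$ the chain from $y$ can wait while the chain from $x$ goes to $x'$. Passing from $P$ to $Q$ loses only a constant factor. ∎

*Proof of sufficiency in Theorem 1.* We use the weighted seminorm from the proof of Harris' theorem by Hairer and Mattingly (2011). Suppose that $\lambda=\operatorname{gap}/2\to0$ along a sequence of fibers. We have $\lambda>0$, since $\mathcal B$ is a Markov basis. Take a nonconstant $f$ with $Qf=(1-\lambda)f$, and put $V=e^{\lambda U}\ge1$. Scale $f$ so that
$$\max_{x,y}\frac{f(x)-f(y)}{V(x)+V(y)}=1,$$
and let $x,y$ attain the maximum. Changing the sign of $f$ if necessary, assume $U(x)\ge U(y)$.

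Since $\max(f-V)\le\min(f+V)$, there is a constant $c$ with $|f-c|\le V$. Evaluating $Q^Tf(x)-Q^Tf(y)$ therefore gives, for every $T$,
$$(1-\lambda)^T\{V(x)+V(y)\}\le Q^TV(x)+Q^TV(y)-2\sum_u\min\{Q^T(x,u),Q^T(y,u)\}.\tag{4}$$
By Lemma 1(b), $QV\le4^\lambda V$ everywhere.

If $U(x)$ is bounded along a subsequence, then $V(x),V(y)\to1$ there. Lemma 5(b) and (4) give $2\le2-2\varepsilon$, a contradiction.

Otherwise use Lemma 5(a), and put $\Delta=\Delta_z(x')$. Lemma 1(b) gives
$$QV(x')\le4^\lambda\Big(1-\frac{1-e^{-\lambda\Delta}}{2|\mathcal B|}\Big)V(x').$$
Since $V(x')/V(x)\to1$, there is a constant $\varepsilon'>0$ with
$$Q^{T+1}V(x)\le\{4^{\lambda(T+1)}-\varepsilon'(1-e^{-\lambda\Delta})\}V(x).$$
Now (4) for $T+1$, together with $V(y)\le V(x)$, gives $1-e^{-\lambda\Delta}=O(\lambda)$. This is impossible when $\lambda\to0$ and $\Delta\to\infty$. ∎

## 5 A uniformly mixing basis for the common diagonal effect model

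By conformal decomposition the Graver basis has no false trap. For CDEM, however, its degree is unbounded as the table grows, because it contains every alternating cycle of off-diagonal cells. We show that bounded degree is enough. The following new type of move is needed.

- Type VII (degree six), for distinct $i,i',i''$, together with its negative:

$$\begin{array}{c|rrr}&i&i'&i''\\\hline i&+1&-3&+2\\ i'&-1&+1&0\\ i''&0&+2&-2\end{array}$$

Our main result is as follows.

**Theorem 2.** Let $\min(R,C)\ge3$. The moves of degree at most six form a uniformly mixing basis for CDEM. Every uniformly mixing basis contains all moves of Type VII, so six cannot be replaced by a smaller number.

We first examine sign patterns in $3\times3$ tables. Every move for this size has the form
$$\begin{pmatrix}p&-2k-r&a'\\ r&q&a\\ b&b'&-k\end{pmatrix},\qquad
\begin{aligned}&k=p+q,\\&a=-q-r,\quad a'=k-a,\\&b=-p-r,\quad b'=k-b.\end{aligned}\tag{5}$$
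The *mirror image* $g^*$ of a square array $g$ is obtained by transposing it and exchanging categories 1 and 2. This fixes the cells $(1,2)$ and $(2,1)$, and it exchanges $(p,a,a')$ with $(q,b,b')$. We use the moves below, where $N_0=|p|+|q|+|r|+|2k+r|+|k|$.

| | $p$ | $q$ | $r$ | $k$ | $a$ | $a'$ | $b$ | $b'$ | $N_0$ | Type |
|---|---|---|---|---|---|---|---|---|---|---|
| $g_1$ | 0 | 0 | 1 | 0 | −1 | 1 | −1 | 1 | 2 | II |
| $g_2$ | 1 | −1 | 0 | 0 | 1 | −1 | −1 | 1 | 2 | III |
| $g_3$ | 1 | −1 | 1 | 0 | 0 | 0 | −2 | 2 | 4 | V |
| $g_4$ | 1 | 0 | 0 | 1 | 0 | 1 | −1 | 2 | 4 | V |
| $g_5$ | 1 | 0 | −1 | 1 | 1 | 0 | 0 | 1 | 4 | III |
| $g_6$ | 1 | 0 | −2 | 1 | 2 | −1 | 1 | 0 | 4 | V |
| $g_7$ | 1 | 1 | −1 | 2 | 0 | 2 | 0 | 2 | 8 | VII |
| $g_8$ | 2 | −1 | 0 | 1 | 1 | 0 | −2 | 3 | 6 | VII |

**Lemma 6.** For every nonzero move (5), one of the moves $\pm g_i,\pm g_i^*$ is conformal to it outside the cell $(1,2)$, unless $p,q,a,b$ are all positive or all negative.

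*Proof.* If $p=q=0$, use $\pm g_1$. Up to sign and mirror image, two possibilities remain.

Suppose $p,q\ge0$ and $k>0$.

- If $r\ge0$, we may assume $p>0$. Then $b\le-1$, $a'\ge1$ and $b'\ge2$. Use $g_4$.
- If $r<0$ and $a,b\le0$, then $p,q\ge1$ and $a',b'\ge k\ge2$. Use $g_7$.
- If $r<0$ and exactly one of $a,b$ is positive, we may assume $a>0\ge b$. Then $p\ge1$ and $b'\ge1$. Use $g_5$.
- If $a,b>0$, the exception allows us to assume $q=0$. Then $a=-r=p+b\ge2$ and $a'=-b<0$. Use $g_6$.

Suppose $p>0>q$ and $k\ge0$.

- If $r>0$, then $b\le-2$ and $b'\ge2$. Use $g_3$.
- If $r=0$, then $a\ge1$, $b\le-1$ and $b'\ge1$. Use $g_2$ when $a'<0$. Otherwise $k\ge a\ge1$, $p=-b=k+a\ge2$ and $b'\ge3$, and we use $g_8$.
- If $r<0$, then $a\ge2$. Use $-g_3^*$ when $k=0$, and $g_5$ when $k,b'>0$. When $k>0\ge b'$, we have $b\ge k\ge1$, $-r=p+b\ge2$ and $a>b\ge k$. So $a'<0$, and we use $g_6$. ∎

*Proof of Theorem 2.* The necessity of Type VII is proved in Example 1 below. For sufficiency we may assume $R=C$. Indeed, adding empty rows or columns leaves a fiber unchanged and multiplies its gap by a constant, since the additional moves have one-point lines.

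Call a move of degree at most six *short*. Fix a weight $v$ and a trap $\Gamma$ for the short moves. Call an element of the same relaxed fiber *bad* if it lies outside $\Gamma$ and its cost is at most that of $\Gamma$. By Theorem 1 we have to show that no element is bad. Suppose that one is. We repeatedly use the following facts.

**(P1)** An applicable short move of nonpositive cost takes elements of $\Gamma$ to $\Gamma$, and bad elements to bad elements.

**(P2)** A short move whose negative entries all lie in large cells has nonnegative cost.

For the second half of (P1), note that a move of nonpositive cost from a bad element into $\Gamma$ would be neutral, which would put that element in $\Gamma$. Fact (P2) holds because such a move is applicable everywhere.

**Case 1** (no off-diagonal cell is large). Choose $x\in\Gamma$ and a bad $y$ minimizing $\sum_i|x_{ii}-y_{ii}|$. This sum is positive by Lemma 2. Since $v\cdot y\le v\cdot x$, there are $i,j$ with
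$$x_{ii}>y_{ii},\qquad x_{jj}<y_{jj},\qquad v_{jj}\le v_{ii}.$$
Thus $x$ has off-diagonal observations $(j,c)$ and $(d,j)$. The number of its off-diagonal observations outside row $i$ and column $i$ exceeds the corresponding number for $y$ by $2(x_{ii}-y_{ii})$. So there are at least two such observations.

Below, $(k,l)$ and $(k',l')$ denote observations of this kind that have not already been listed, although their cells may repeat. Make one of the following replacements in $x$:
$$\begin{aligned}
c,d\ne i:&\quad(i,i),(j,c),(d,j)\ \to\ (j,j),(i,c),(d,i);\\
c=i\ne d:&\quad(i,i),(j,i),(d,j),(k,l)\ \to\ (j,j),(d,i),(k,i),(i,l);\\
c=d=i:&\quad(i,i),(j,i),(i,j),(k,l),(k',l')\ \to\ (j,j),(k,i),(i,l),(k',i),(i,l').
\end{aligned}$$
For $d=i\ne c$ use the transpose of the second line. Each replacement is an applicable short move of cost $v_{jj}-v_{ii}\le0$, and it brings the diagonal of $x$ closer to that of $y$. By (P1) this contradicts the choice of $x,y$.

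**Case 2** (some off-diagonal cell is large). Relabel the categories so that $(1,2)$ has the greatest weight among the off-diagonal cells. Call the indices $3,\dots,C$ *outer*. The cells $(1,j),(2,j)$ with $j$ outer form the *column side*. Their mirror images $(j,2),(j,1)$ form the *row side*.

*Step 1: emptying cells.* For distinct outer $i,j$, the move
$$M_{ij}=(i,2)+(1,j)-(i,j)-(1,2)$$
has nonpositive cost. If $(i,2)$ and $(1,j)$ are both large, this is (P2) for $-M_{ij}$. Otherwise it follows from the maximality of $v_{12}$. If $(i,j)$ is large, then $M_{ij}$ is neutral by (P2), and maximality shows that all four of its cells are large. So in every case we can make the entry in $(i,j)$ zero by applicable moves of nonpositive cost.

For outer indices put $\kappa_j=v_{2j}-v_{1j}$ and
$$W_{jl}=(2,j)-(1,j)-(2,l)+(1,l).$$
The cost of $W_{jl}$ is $\kappa_j-\kappa_l$. The column side is of one of three kinds.

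- *Kind 0:* it has no large cell.
- *Kind 1:* all $\kappa_j\le0$, and some $(1,l)$ is large. If $(1,j)$ is not large, then neither is $(2,j)$. We empty $(2,j)$ by $W_{lj}$, whose cost is $\kappa_l\le0$.
- *Kind 2:* some $\kappa_l>0$, so $(2,l)$ is large. If $(2,j)$ is not large, then $W_{jl}$ has negative cost. By (P2), $(1,j)$ is not large, and we empty it by $W_{jl}$.

Thus on a column side of kind $\rho\in\{1,2\}$, for each outer $j$, either $(\rho,j)$ is large or $(3-\rho,j)$ has been emptied. We treat the row side by the mirror argument, with $\kappa_i'=v_{i1}-v_{i2}$.

For outer $i,j$, possibly equal, the move
$$H_{ij}=(2,1)+(1,j)+(i,2)-(1,2)-(2,j)-(i,1)$$
has cost at most $-\kappa_j-\kappa_i'$. Suppose that the column side is of kind 2, with $\kappa_l>0$. By (P2) the row side is not of kind 2. If it is of kind 0, we use the moves $H_{il}$ to empty all outer cells $(i,1)$, which disturbs no emptied cell. From then on we regard the row side as being of kind 1. Together with the mirror argument, this ensures:
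$$\text{if one side is of kind 2, then the other is of kind 1.}\tag{6}$$

Call an element *reduced* if it vanishes on all the cells emptied above. By (P1) there are reduced elements in $\Gamma$ and reduced bad elements.

*Step 2: a distance.* The *coordinates* of an array $x$ are $x_{21}$, the diagonal entries, and some quantities for each side. For the column side these are

- the two sums $\sum_{j\ge3}x_{2j}$ and $\sum_{j\ge3}x_{1j}$, for kind 0;
- the entries $x_{2j}$ with $j\ge3$, for kind 1;
- the entries $x_{1j}$ with $j\ge3$, for kind 2.

For the row side we take the mirror quantities, according to its kind. Choose a reduced $x\in\Gamma$ and a reduced bad $y$ whose coordinate vectors have the least $L_1$-distance. Put $z=y-x$.

To *rearrange* an array is to replace each side of kind 0 by a nonnegative subtable with the same margins. This changes neither the cost nor the coordinates. A rearrangement of $x$ is reached from $x$ by neutral moves of Type I, so it lies in $\Gamma$. If the distance were zero, $y$ would be a rearrangement of $x$. Hence the distance is positive.

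Call a move $h$ *admissible* if it vanishes on the emptied cells and its coordinate vector is nonzero and conformal to that of $z$. The coordinates of $x+h$ and $y-h$ then lie between those of $x$ and $y$.

Both arrays satisfy the required sign constraints, except possibly on sides of kind 0. To see this, note that $(1,2)$ is large, and that on a column side of kind $\rho\in\{1,2\}$ a cell $(\rho,j)$ that is not large holds the $j$th column sum minus the diagonal entry. The row side is similar. For the same reason the margins of a side of kind 0 are nonnegative. So $y-h$ can be rearranged to a reduced element $y'$ of the relaxed fiber.

It now suffices to find a short admissible $h$ that is applicable to $x$, after rearranging $x$ if necessary. If $v\cdot h\le0$, then $x+h\in\Gamma$ is closer to $y$. If $v\cdot h>0$, then $y'$ has smaller cost than $y$, so it is bad, and it is closer to $x$. Either conclusion is a contradiction.

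Suppose that $z_{jj}>0>z_{ll}$ for outer $j,l$. Take
$$h=(j,j)-(l,l)+(c,l)-(c,j)+(l,d)-(j,d).$$
Here $c=\rho$ if the column side is of kind $\rho\in\{1,2\}$. For kind 0 choose $c\in\{1,2\}$ with $x_{cj}>0$, which is possible because $x_{1j}+x_{2j}\ge z_{jj}$. Choose $d$ by the mirror rule. This $h$ has the required properties. Likewise, if two coordinates of $z$ on one side of kind 1 or 2 have opposite signs, then some $W_{jl}$ or its mirror image works.

So we may assume that opposite signs do not occur within any of these groups of coordinates. Merge the outer categories into a single category 3. Then $z$ becomes a nonzero move $\bar z$ of the form (5).

*Step 3: lifting a move.* The cells of (5) that correspond to coordinates will be called *relevant*. They are the cells of $p,q,r,k$ and the following. The cell of $a$ is relevant when the column side has kind 0 or 1, and that of $a'$ when it has kind 0 or 2. The same rule, with the row side, applies to $b$ and $b'$.

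Let $g$ be one of the moves $\pm g_i,\pm g_i^*$, conformal to $\bar z$ on the relevant cells. We construct an admissible $h$. Copy the upper left $2\times2$ block of $g$. Distribute $g_{33}$ over the outer diagonal cells, conformally to $z$.

On a column side of kind 1, distribute $g_{23}$ over the cells $(2,j)$ conformally to $z$, and define $h_{1j}$ so that column $j$ sums to zero. For kind 2 exchange the roles of the two rows.

For kind 0, first suppose $g_{33}\le0$. We must add $-h_{jj}\ge0$ observations to the side in column $j$. If $g_{13},g_{23}\ge0$, assign $g_{13}$ of the new observations to row 1 and $g_{23}$ to row 2. If, say, $g_{23}<0$, put all new observations in row 1, and shift $|g_{23}|$ existing observations from row 2 to row 1 within their columns. They exist because $g_{23}$ is conformal to $\bar z_{23}$. If $g_{33}>0$, carry out this construction for $-g$, starting from any nonnegative subtable with the intended final margins, and then reverse it. This gives a change applicable to a rearrangement of $x$.

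Treat the row side in the mirror way. The resulting move $h$ is admissible and applicable to a rearrangement of $x$. In terms of the entries (5) of $g$, it satisfies $\|h\|_1\le N_0+N_{\rm col}+N_{\rm row}$, where
$$N_{\rm col}=\begin{cases}|a|+|a'|&\text{for kind 0,}\\2|a|+|k|&\text{for kind 1,}\\2|a'|+|k|&\text{for kind 2,}\end{cases}$$
and $N_{\rm row}$ is defined likewise from $b,b'$. For $g_1,\dots,g_6$ the table gives $N_0\le4$ and $N_{\rm col}+N_{\rm row}\le8$, whatever the kinds. So these moves, their negatives and their mirror images have short lifts.

*Step 4: choosing the move.* Apply Lemma 6 to $\bar z$. Up to sign and mirror image, three situations remain.

(i) The lemma gives $g_7$. If neither side is of kind 2, then $\|h\|_1\le8+2+2=12$. If the row side is of kind 2, use $g_4$ instead. It is conformal to $g_7$ except at $b$, which is not relevant. If the column side is of kind 2, use $g_4^*$.

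(ii) The lemma gives $g_8$. If the column side is of kind 1, use $g_2$ instead. It is conformal to $g_8$ except at $a'$, which is not relevant. Otherwise the row side is not of kind 2, by (6), and $\|h\|_1\le6+1+5=12$.

(iii) The entries $p,q,a,b$ of $\bar z$ are all positive, so $r<0$. If the row side is of kind 1, then $g_5$ is conformal to $\bar z$ on the relevant cells. If the column side is of kind 1, then $g_5^*$ is. Otherwise both sides are of kind 0, by (6). Then $y_{2j}>0$ and $y_{i1}>0$ for some outer $i,j$, and $H_{ij}$ is applicable to $y$ at nonpositive cost. It decreases each of $|r|,|a|,|b|$ by one and changes only two other coordinates, each by one. So it reduces the distance, which is impossible by (P1). When the four entries are all negative, apply $H_{ij}$ to $x$ instead.

Every case leads to a contradiction. Hence there is no false trap, and Theorem 1 applies. ∎

**Corollary 1.** For $3\times3$ tables, a set of moves is uniformly mixing if and only if it contains all moves of Types II, III, V and VII. These are 16 moves up to sign.

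*Proof.* With one outer index, the moves $M_{ij}$ and $W_{jl}$ and the moves of Step 2 do not occur. The move $H_{33}$ has Type II, and every lift $h$ equals $g$. After cancellation, the replacements in Case 1 have Type III or V. Thus the proof above uses only the listed moves.

Conversely, Types II and V belong to every Markov basis (Hara et al., 2009). Types VII and III are necessary by Examples 1 and 2. ∎

## 6 Examples

The following fibers are small enough to be computed exactly. Each can be placed in a larger table, with any labeling of the categories.

**Example 1** (Type VII is necessary). Let
$$x=\begin{pmatrix}s^3&s^2+3&0\\1&s^3&0\\0&0&2\end{pmatrix},\qquad
y=x+g_7=\begin{pmatrix}s^3+1&s^2&2\\0&s^3+1&0\\0&2&0\end{pmatrix}.$$
These describe two raters who almost always agree, with one common direction of disagreement and one rare category.

If adding a move (5) to $x$ gives a nonnegative table, then $r\ge-1$ and $0\le a,b\le k\le2$. Also $a+b=-k-2r$. Hence the fiber consists of $x$, $y$, $x+g_5$ and $x+g_5^*$. We have
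$$\frac{\pi(y)}{\pi(x)}=\frac{(s^2+1)(s^2+2)(s^2+3)}{2(s^3+1)^2}\to\frac12,\qquad
\frac{\pi(x+g_5)}{\pi(x)}=\frac{\pi(x+g_5^*)}{\pi(x)}=\frac{2(s^2+3)}{s^3+1}.$$
Thus $x$ and $y$ have limiting probabilities $2/3$ and $1/3$. They have different diagonals, and within a fiber it is the diagonal that determines the likelihood ratio statistic against quasi-independence.

The only moves whose line through $x$ contains $y$ are $\pm g_7$. Without them, (1) with $\Gamma=\{x\}$ gives
$$\operatorname{gap}\le(6+o(1))/s=O(n^{-1/3}).$$

**Example 2** (all moves of Type III are necessary). Take row and column sums $(n-2,1,1)$ and diagonal sum $n-2$. The fiber has three tables, in which the two disagreements involve the categories $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ respectively. Their probabilities are in the ratio $(n-2):(n-2):1$, and their differences are the three moves of Type III.

A minimal Markov basis omits one of these moves. If it omits the move between the first two tables, (1) gives $\operatorname{gap}\le2/(n-1)$. Relabeling covers the other two choices.

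**Example 3** (linear relaxation time for Types I–VI). Take $3\times4$ tables with row sums $(m,m,1)$, column sums $(m,m,0,1)$ and diagonal sum zero, so that $n=2m+1$. The fiber consists of
$$\begin{pmatrix}0&m&0&0\\m-1&0&0&1\\1&0&0&0\end{pmatrix},\quad
\begin{pmatrix}0&m&0&0\\m&0&0&0\\0&0&0&1\end{pmatrix},\quad
\begin{pmatrix}0&m-1&0&1\\m&0&0&0\\0&1&0&0\end{pmatrix},$$
with probabilities in the ratio $m:1:m$. The first and last tables differ by $H_{34}$, which is not of Types I–VI. For that basis, (1) gives
$$\operatorname{gap}\le\frac{2m+1}{(m+1)^2}<\frac4n.$$

## 7 Concluding remarks

We have shown that for CDEM connectivity requires degree four, whereas a relaxation time independent of the data requires degree six. The slow mixing in Section 6 is not peculiar to the heat-bath rule. Every reversible chain satisfies $P(x,u)\le\pi(u)/\pi(x)$, so bounds of the same order hold for a Metropolis chain with the same moves.

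The set in Example 3 is also a fiber of the quasi-independence model. Hence the basis of Lemma 2 is not uniformly mixing for that model either. Theorem 1 reduces the corresponding question for any other model to a distance reduction argument with costs.

The lower bound on the gap in Theorem 2 depends only on $R$ and $C$, but our proof uses compactness and gives no value for it. We do not know whether it is at least an inverse polynomial in $R$ and $C$. Also, the proof uses only some of the moves of degree at most six, and we have determined a minimal uniformly mixing basis only for $3\times3$ tables.
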